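# Which Advice Can Be Bought on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly buys advice about a bet and learns the outcome only when she bets. Gradwohl and Salant showed that a fixed budget brings her close to the first-best payoff if the advisor is conservative. We replace conservativeness by an arbitrary family of hypotheses, each restricting the distribution of a finite state given the advisor's current message, and we classify all such families. Suppose that every message can lead to losses and that strategies must tolerate some small misspecification. Then there are exactly three cases: a fixed budget suffices, a budget of order $\log t$ over $t$ periods is necessary and sufficient, or no budget suffices. Two combinatorial conditions decide which case holds.

We also find the least fixed budget when her only choice is to follow or decline, the advisor may react to her decisions, and the hypotheses are convex, keep every state possible, and can be learned online. As the failure probability $\delta$ tends to zero, this budget is $(D+o(1))\log(1/\delta)$, where $D$ is the value of an explicit deterministic maximization problem.

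## 1 Introduction

A decision maker (DM) with limited funds is offered a stream of recommendations, and she can check a recommendation only by acting on it. Gradwohl and Salant (2011), henceforth GS, ask whether she can collect nearly all the value of an informed advisor's advice while risking only a fixed sum on an uninformed one. They show that she can if informed advisors are *conservative*, meaning that they never overstate the value of their advice by much. They also construct non-conservative advisors for whom the task is impossible.

Most partial knowledge lies between these two cases. An advisor may understand some markets and be deluded about others, or he may exaggerate in a systematic but unknown way. Which kinds of partial knowledge can be bought on a fixed budget, and how large must the budget be?

**Example 1.1** Assets are indexed by the rational numbers. In each period the advisor names an asset and claims that a bet on it wins with probability at least $0.6$. Net of fees, the bet pays $1$ or $-1$. Here are three things the DM might mean by an informed advisor.

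(a) His claim is true for all assets except at most $k$ unknown ones.

(b) His claim is true for one unknown asset.

(c) His claim is true for all assets above an unknown threshold.

None of these advisors need be conservative. Yet in (a) a fixed budget suffices, in (b) the budget must grow like $\log t$, and in (c) no budget suffices. ◇

**Example 1.2** Now there are $k$ assets, and the claim is true for an unknown one of them. The DM accepts a small failure probability $\delta$. If nothing is known about the other assets, the least budget is asymptotically $(k/\log 1.5)\log(1/\delta)$. If bets on the other assets are known to be at least fair, the coefficient of $\log(1/\delta)$ falls to order $\sqrt{k}$. ◇

We describe an informed advisor by an arbitrary family of *types*. A type specifies, for each message, the distributions that the state may have when that message is sent. We prove two results.

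(1) **A classification of all families** (Theorem 3.1). The first-best can be approximated if and only if the family has *finite depth*, a condition familiar from online learning. In that case a logarithmic budget always suffices. A fixed budget suffices if and only if the family also has *short ladders*. A ladder is a sequence of messages, each valuable under some type for which all the earlier ones are nearly worthless. Without short ladders, logarithmic growth is necessary. These two necessity claims assume that every message can lead to losses and that the strategy tolerates some misspecification, however small.

(2) **A formula for the least budget** (Theorem 3.2). Suppose the DM can only follow or decline, the advisor can react to her decisions, and the family has short ladders and is regular. Regularity consists of convexity, a full-support condition and online learnability. Then the least budget is $(D+o(1))\log(1/\delta)$. Informally, $D$ is the largest loss that can be inflicted on the DM while each new message remains valuable under some type against which she has less than one unit of evidence.

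The strategy behind (2) uses the main negative finding of the literature on testing experts, which is that an ignorant forecaster can pass statistical tests. The DM simulates such a forecaster and measures evidence against types by their distance from its forecasts. Because the forecasts pass the tests on every sequence of states, her realized losses obey the same deterministic constraints that define $D$.

Section 2 sets up the model, and Section 3 contains the results. Section 4 discusses their scope. The longer proofs are in Section 5.

### 1.1 Related literature

Foster and Vohra (1998) and Sandroni (2003) show that tests of forecasters can be manipulated. Olszewski and Pęski (2011) and Chassang (2013) design contracts with long-run average guarantees. GS add the requirement of a sure, fixed bound on losses. Their possibility result concerns a family with a single type.

Learning only when one acts is called apple tasting (Helmbold, Littlestone and Long, 2000). The closest precursor of our classification is due to Raman, Subedi, Raman and Tewari (2024). For noiseless binary labels they show that the optimal number of mistakes is of order $1$, $\sqrt t$ or $t$. In that setting the longest ladder is their Apple Littlestone dimension at width one. It is also a one-sided form of the eluder dimension (Russo and Van Roy, 2013; Li, Kamath, Foster and Srebro, 2022). We allow noisy outcomes, several bets and set-valued hypotheses, and we bound the loss on every path. Example 1.2 shows that ladder length alone does not determine the budget. Set-valued hypotheses also appear in Appel and Kosoy (2025), who study regret without a budget.

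Under full feedback, small regret can be combined with almost no loss relative to a default action (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Under bandit feedback this fails in general (Lattimore, 2015), although it is possible if the default tries every action (Müller et al., 2025). Our default action reveals nothing.

The closest precursor of the budget formula is Riou, Honda and Sugiyama (2022). They obtain ruin exponents, as ratios of relative entropy to expected loss, for finitely many i.i.d. arms. Our formula covers possibly infinite families of types and adversarially chosen messages. Its lower bound uses a change of measure in the style of Graves and Lai (1997). For a single type it reduces to the classical ruin exponent, for which we claim no novelty. Other borrowed techniques are credited where they are used.

## 2 Model

**Messages, bets and states.** There are a finite set $R$ of states, a finite set $Z$ of bets and an arbitrary set $X$ of messages. A message $x$ may contain a claim, a recommendation, a full forecast or public information. It makes a nonempty set $Z(x)\subseteq Z$ of bets available. Bet $z$ pays $\pi(x,z,r)\in[-1,1]$ in state $r$, net of any fee. Staying out pays $0$.

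We extend $\pi$ linearly to mixed actions and to distributions $p\in\Delta(R)$, and write
$$W(x,p)=\max_{z\in Z(x)}\pi(x,z,p),\qquad W^+=\max\{W,0\}.$$
Distances in $\Delta(R)$ are $\ell_1$ distances, so these functions are $1$-Lipschitz in $p$.

Throughout, we assume that every message can lead to losses. That is, there is $c_0>0$ such that each $x$ has a distribution $p^0(x)$ with $W(x,p^0(x))\le -c_0$.

The choice is *binary* if each $Z(x)$ is a singleton, so that the DM follows the advice or declines it. We then write $\pi(x,r)$.

**Interaction.** In period $t$, an *environment*, consisting of the advisor and Nature, selects a message $x_t$ and a distribution $p_t$. Both may depend on the whole past, including the DM's actions, and on private randomization. The DM sees $x_t$ and chooses an action, possibly at random. The state $r_t$ is drawn from $p_t$, independently of that action. She observes $r_t$ only if she bets. Her total payoff through period $t$ is $\Pi_t$. To avoid measurability questions, the environment's random choices have countable support.

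Our possibility proofs also allow the environment to see the DM's past coin tosses and to terminate at any time. Consequently, if the DM singles out some periods before their states are drawn, those periods again form an environment.

**Types.** The DM has a nonempty family $\Theta$ of types, and no prior over it. Type $\theta$ attaches to each message a nonempty closed set $P_\theta(x)\subseteq\Delta(R)$, its *promise*. A type that knows nothing about $x$ promises $\Delta(R)$. An environment is *$\zeta$-close to $\theta$* if $p_t$ is always within distance $\zeta$ of $P_\theta(x_t)$.

In the model of GS, a message is a claimed value $v$ together with a bet $z$, and $\pi=u(z,r)-\alpha v$. The conservative advisor is the single type that promises $E_p\,u(z,r)\ge v$.

## 3 Analysis

We first define the DM's two goals, and then the conditions under which they are compatible.

**First-best payoff.** The value of message $x$ under type $\theta$, and the first-best payoff, are
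$$V_\theta(x)=\min_{p\in P_\theta(x)}W^+(x,p),\qquad \mathrm{FB}^\theta_t=\sum_{s\le t}V_\theta(x_s).$$
For a conservative advisor, $V=\max\{0,(1-\alpha)v\}$, as in GS. The *regret* in a period is $V_\theta(x_t)$ minus the DM's payoff. It lies in $[-1,2]$.

**Approximation.** Let $\gamma,\delta\in(0,1)$. A strategy is a *$(\gamma,\delta)$-approximation with tolerance $\zeta$* if there is a constant $C$ such that, for every $\theta$, every environment $\zeta$-close to $\theta$ and every $t$,
$$\Pr\big[\Pi_t\ge \mathrm{FB}^\theta_t-\gamma t-C\big]\ge1-\delta.$$
It is *uniform* if, with probability at least $1-\delta$, the inner inequality holds for all $t$ at once. GS use $\max\{C,\gamma t\}$, which is equivalent up to an arbitrarily small change in $\gamma$.

**Budget.** A strategy has budget $m(t)$ if $\Pi_s\ge-m(t)$ for all $s\le t$, surely and in every environment. The budget is *fixed* if $m$ is constant.

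**Ladders.** A *$(\gamma,\eta)$-ladder* is a sequence $(x_1,\theta_1),\dots,(x_k,\theta_k)$ with
$$V_{\theta_i}(x_i)>\gamma\quad\text{for all }i,\qquad V_{\theta_i}(x_j)\le\eta\quad\text{for all }j<i.$$
The family has *short ladders* if for every $\gamma>0$ there is $\eta>0$ such that $(\gamma,\eta)$-ladders have bounded length.

**Depth.** A *scenario* is a pair $s=(p,v)\in\Delta(R)\times[0,1]$. A *$\gamma$-dilemma* at $x$ is a finitely supported lottery over scenarios with
$$E[v]\ge W^+(x,E[p])+\gamma.$$
Given $\eta>0$ and $\Theta'\subseteq\Theta$, the *branch* of a scenario is
$$\Theta'[x,s]=\{\theta\in\Theta':\ \operatorname{dist}(p,P_\theta(x))\le\eta,\ V_\theta(x)\ge v\}.$$

The $(\gamma,\eta)$-depth of the empty set is $-1$, and that of a nonempty set is at least $0$. The depth of $\Theta'$ is at least $n+1$ if some message has a $\gamma$-dilemma all of whose branches have depth at least $n$. The family has *finite depth* if for every $\gamma>0$ there is $\eta>0$ such that $\Theta$ has finite $(\gamma,\eta)$-depth. This adapts the dimensions of Littlestone (1988) and of Raman, Subedi and Tewari (2023).

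In both definitions, if some $\eta$ works then so does every smaller one.

**Theorem 3.1** *Every family falls into exactly one of the following cases.*

*(i) It has finite depth and short ladders. Then for all $\gamma,\delta$ there is a uniform $(\gamma,\delta)$-approximation with positive tolerance and a fixed budget. For fixed $\gamma$, the budget and $C$ are $O(\log(2/\delta))$.*

*(ii) It has finite depth but not short ladders. Then for all $\gamma,\delta$ there is a $(\gamma,\delta)$-approximation with positive tolerance and budget $O(\log t)$. For all small $\gamma$ and all $\delta$, every $(\gamma,\delta)$-approximation with positive tolerance needs budget $\Omega(\log t)$.*

*(iii) It does not have finite depth. Then for all small $\gamma$ and all $\delta$ there is no $(\gamma,\delta)$-approximation, even with tolerance zero and an unlimited budget.*

With binary choice, *short ladders alone characterize case (i)*. To see this, let $\eta<\gamma$ and consider a dilemma with nonempty branches. Some scenario has $v\ge\gamma$. Some scenario has $\pi(x,p)<-\eta$, for otherwise all scenarios would satisfy $v\le\pi(x,p)+\eta$, and averaging would contradict the definition of a dilemma. Every type in the branch of the latter scenario has $V_\theta(x)=0$.

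Now record $x$ with a type from the first branch, descend into the second branch, and repeat. Depth $n$ yields a $(\gamma/2,0)$-ladder of length $n$, so short ladders imply finite depth.

We can now check Example 1.1.

- In (a), ladders with $\eta<0.2$ have length at most $k+1$.
- In (b), any sequence of distinct assets gives a ladder. The depth is at most one, because a dilemma has two disjoint branches, one of which is a single type.
- In (c), an even lottery between (win probability $0.6$, $v=0.2$) and (sure loss, $v=0$) is a $0.1$-dilemma. It can be repeated forever by bisecting the interval of possible thresholds.

Systematic exaggeration also falls under (i). Suppose that choice is binary, claims $v$ are bounded, and $V_\theta(x)=g_\theta(v)$ for an unknown $1$-Lipschitz function $g_\theta$. The claims along a $(\gamma,\gamma/2)$-ladder are pairwise more than $\gamma/2$ apart, so ladders are short.

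**The price of a family.** Assume binary choice. Write $K(p,P)=\min_{q\in P}\mathrm{KL}(p\|q)$, where $\mathrm{KL}$ is relative entropy. A *weighted ladder* is a finite sequence of triples $(x_j,p_j,w_j)\in X\times\Delta(R)\times(0,\infty)$ in which each index $i$ has a *witness* $\theta_i$ satisfying
$$V_{\theta_i}(x_i)>\gamma\qquad\text{and}\qquad\sum_{j\le i}w_j\,K\big(p_j,P_{\theta_i}(x_j)\big)<1.\tag{1}$$
The *price* is
$$D_\gamma=\sup\Big\{-\sum_j w_j\,\pi(x_j,p_j)\Big\},$$
where the supremum is over weighted ladders, including the empty one.

To interpret (1), think of $w_j\log(1/\delta)$ bets on $x_j$ whose outcomes have frequencies $p_j$. Condition (1) says that this record is not enough to reject $\theta_i$ at level $\delta$.

**Regularity.** Let $X_\gamma$ be the set of messages that some type values above $\gamma$. The family is *regular at $\gamma$* if the following hold on $X_\gamma$.

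(R1) Promises are convex, and there is $\rho>0$ such that each promise contains a distribution giving every state probability at least $\rho$.

(R2) For each $\varepsilon>0$ and each $n$ there is a collection of $e^{o(n)}$ *predictors*, each mapping sequences $(x_1,\dots,x_i)$ to nonempty sets $Q_i\subseteq\Delta(R)$, with the following property. For every $\theta$ and every $x_1,\dots,x_n$, some predictor has $Q_i$ within Hausdorff distance $\varepsilon$ of $P_\theta(x_i)$ for all $i\le n$.

Condition (R2) says that the sequential covering numbers of Rakhlin, Sridharan and Tewari (2015) are subexponential. It holds for every finite family, and whenever the maps $x\mapsto P_\theta(x)$ are totally bounded in the uniform metric.

Let $m^*(\gamma,\delta)$ be the infimum of the fixed budgets of $(\gamma,\delta)$-approximations with tolerance zero.

**Theorem 3.2** *Suppose that choice is binary and that the family has short ladders and is regular at $\gamma$. Then $D_\gamma<\infty$ and*
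$$\lim_{\delta\to0}\frac{m^*(\gamma,\delta)}{\log(1/\delta)}=D_\gamma.$$
*The same limit holds for uniform approximations.*

The price has a closed form when the advisor is reliable on an unknown domain. In a *domain family*, each message has a promise $P(x)$, and the types are sets $G\subseteq X$. Type $G$ promises $P(x)$ on $G$ and $\Delta(R)$ elsewhere. For $x\in X_\gamma$, let $\lambda(x)$ be the largest $\lambda$ such that $E_q\,e^{-\lambda\pi(x,r)}\le1$ for all $q\in P(x)$. This is the adjustment coefficient of ruin theory.

**Corollary 3.3** *Suppose that choice is binary and that a domain family has short ladders and satisfies (R1). Then it is regular at $\gamma$, and $D_\gamma$ is the supremum of $\sum_i1/\lambda(x_i)$ over $(\gamma,0)$-ladders.*

For the bets in the introduction, $\lambda=\log1.5$. If $\gamma<0.2$, the price is therefore $(k+1)/\log 1.5$ in Example 1.1(a) and $k/\log1.5$ in the first part of Example 1.2. Section 5.3 proves the corollary and the second part of that example.

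### 3.1 Possibility results

The basic step is that a known horizon can be handled with a budget independent of its length. The proof is in Section 5.1.

**Lemma 3.4** *Suppose the family has finite depth, and let $\varepsilon\in(0,1)$. There are $\zeta>0$, $m_0$ and an integer $T_0$ such that for every $T\ge T_0$ some $T$-period strategy has the following properties. Its budget is $m_0$. In every environment of at most $T$ periods that is $\zeta$-close to a type, its expected regret relative to that type is at most $\varepsilon T$.*

To prove Theorem 3.1(i), choose $\eta>0$ and $d\ge1$ such that $(\gamma,\eta)$-ladders have length at most $d$. Apply the lemma with $\varepsilon=\min\{\gamma/2,\eta/(4d)\}$, and set
$$M=\frac{9T_0}{8\varepsilon}\log\frac d\delta+2T_0.$$

**The fixed-budget strategy.** The DM keeps a list of types, initially $\Theta$, and proceeds in phases.

- A period is *admitted* if some type on the list values its message above $\gamma$. In other periods she stays out.
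- On the admitted periods of a phase she plays consecutive runs of the $T_0$-period strategy of Lemma 3.4.
- The phase ends when her total payoff in it falls below $-M$. She then deletes every type whose average value over the phase's admitted periods exceeds $2\varepsilon$, and begins a new phase.

*Budget.* We claim that at most $d$ phases contain an admitted period. Suppose that phase $d+1$ admits a message $x_{d+1}$. We construct a ladder backwards.

Given a message $x_i$ admitted in phase $i$, let $\theta_i$ be a type on that phase's list with $V_{\theta_i}(x_i)>\gamma$. If $i>1$, each of $\theta_i,\dots,\theta_{d+1}$ survived phase $i-1$. So each has value above $\eta$ in at most a fraction $2\varepsilon/\eta\le1/(2d)$ of that phase's admitted periods. There are at most $d$ such types, so all of them value some admitted message $x_{i-1}$ at $\eta$ or less.

The result is a ladder of length $d+1$, which is impossible. Each phase loses at most $M+1$, so the budget is $d(M+1)$.

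*Approximation.* Let the environment be $\zeta$-close to $\theta$. Let $Y_j$ be the regret in the $j$th run of a phase, with $Y_j=0$ if that run does not occur. It lies in an interval of length $3T_0$, and its conditional mean is at most $\varepsilon T_0$. By Hoeffding's lemma,
$$\exp\Big(\frac{8\varepsilon}{9T_0}\sum_{j\le k}(Y_j-2\varepsilon T_0)\Big)$$
is a supermartingale in $k$.

Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$. An unfinished run adds at most $2T_0$ to the regret. So, with probability at least $1-\delta/d$, the regret over the first $n$ admitted periods of the phase is at most $2\varepsilon n+M$ for every $n$. With probability at least $1-\delta$ this holds in all phases.

On that event, a phase ending after $n$ admitted periods satisfies
$$\sum V_\theta(x_t)\le2\varepsilon n+M+(\text{payoff in the phase})<2\varepsilon n.$$
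Thus $\theta$ is never deleted, and each period that is not admitted has regret at most $\gamma$. The total regret is at most $\gamma t+dM$ for all $t$. This proves (i).

**The logarithmic-budget strategy.** Assume only finite depth, and apply the lemma with $\varepsilon=\gamma/4$. Choose $\beta\in(0,\gamma/8]$ with $e^{-\varepsilon^2/(9\beta)}\le\delta$. Divide time into windows, giving the window that starts after period $s$ the length $\max\{T_0,\lceil\beta s\rceil\}$. Play the strategy of the lemma in each window. Only $O(\log t)$ windows begin by period $t$, so the budget is $O(\log t)$.

If $t\ge(T_0+1)/\beta$, these windows have lengths $T_j\le2\beta t$, and the completed ones satisfy $\sum_jT_j^2\le2\beta t^2$. By the Azuma–Hoeffding inequality, their total regret exceeds $2\varepsilon t$ with probability at most
$$\exp\Big(-\frac{2\varepsilon^2t^2}{9\cdot2\beta t^2}\Big)\le\delta.$$
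The current window adds at most $4\beta t$, for a total of at most $\gamma t$. Smaller $t$ are covered by $C=2(T_0+1)/\beta$. This proves the first half of (ii).

**The cheapest strategy.** To attain the price, the DM begins with a trial stage. Before each bet she makes her own forecast $\hat p$. She charges each type the evidence $K(\hat p,P_\theta(x))$, and bets whenever some type with total evidence below roughly $\log(1/\delta)$ values the message above $\gamma$. Her bets then form a weighted ladder. After enough bets, her earnings pay for the fixed-budget strategy. The difficulty is to produce forecasts that are sound measures of both payoffs and evidence, and Section 5.2 does this.

### 3.2 Impossibility results

We prove the three lower bounds by construction. Only the last uses the advisor's ability to react to the DM.

**Infinite depth.** Suppose that the $(\gamma_0,\eta)$-depth is infinite for every $\eta>0$. Fix a strategy and a large $t$, and let $\eta=1/t^2$.

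Start with $\Theta_0=\Theta$. In period $i\le t$, send a message $x_i$ that has a dilemma whose branches in $\Theta_{i-1}$ all have depth at least $t-i$. Draw $(p_i,v_i)$ from the dilemma, let $\Theta_i$ be its branch, and draw $r_i$ from $p_i$.

Given the past, $v_i$ exceeds the DM's payoff by at least $\gamma_0$ in expectation. By the Azuma–Hoeffding inequality,
$$\Pr\Big[\sum_iv_i-\Pi_t\le\tfrac34\gamma_0t\Big]\le e^{-\gamma_0^2t/72}.$$
The same bound therefore holds conditionally on some fixed sequence of messages and scenarios. Take $\theta\in\Theta_t$ for this sequence, and replace each $p_i$ by a nearest point of $P_\theta(x_i)$. Probabilities change by at most $1/t$, the environment is now $0$-close to $\theta$, and $\mathrm{FB}_t^\theta\ge\sum_iv_i$. Letting $t$ grow rules out a $(\gamma,\delta)$-approximation for every $\gamma\le\gamma_0/2$. This proves (iii).

**Long ladders.** Suppose that $(\gamma_0,\eta)$-ladders have unbounded length for every $\eta>0$. Consider a $(\gamma_0/2,\delta)$-approximation with tolerance $\zeta\in(0,1]$ and constant $C$. Put $\eta=c_0\zeta/8$.

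In a very long ladder, choose for each $j<i$ a distribution $p_{ij}\in P_{\theta_i}(x_j)$ with $W(x_j,p_{ij})\le\eta$. Partition $\Delta(R)$ into finitely many cells of diameter at most $\zeta/2$. Keep the first rung and those later rungs $i$ whose $p_{i1}$ lie in the most popular cell. Repeat with the next retained rung, and so on. For any $k$, this gives a ladder of length $k+1$ in which, for each $j$, all the $p_{ij}$ with $i>j$ share a cell. Set
$$q_j=(1-\zeta/4)\,p_{k+1,j}+(\zeta/4)\,p^0(x_j).$$
Then $q_j$ is within $\zeta$ of $P_{\theta_i}(x_j)$ for all $i>j$, and $W(x_j,q_j)\le-c_0\zeta/8$.

Let $t_0=0$, let $t_1>4C/\gamma_0$, and let $t_i=\lceil8/\gamma_0\rceil\,t_{i-1}$ for $i\ge2$. The *losing environment* sends $x_j$ and draws from $q_j$ throughout the block $(t_{j-1},t_j]$, for $j\le k$. Environment $i$ agrees with it before block $i$, and from then on sends $x_i$ and draws from a member of $P_{\theta_i}(x_i)$. It is $\zeta$-close to $\theta_i$.

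If the DM does not bet in block $i$ of environment $i$, her regret at $t_i$ is at least
$$\gamma_0(t_i-t_{i-1})-t_{i-1}\ge\tfrac34\gamma_0t_i>\tfrac12\gamma_0t_i+C.$$
So she bets there with probability at least $1-\delta$. Until that bet, her observations have the same law in both environments. Hence she also bets in each block of the losing environment with probability at least $1-\delta$. Her expected loss there by period $t_k$ is at least $(1-\delta)kc_0\zeta/8$. Since $t_k$ grows geometrically, $m(t)=\Omega(\log t)$. This completes Theorem 3.1.

**The price cannot be undercut.** Assume binary choice and fix a weighted ladder. For $j\le i$, let $q_{ij}\in P_{\theta_i}(x_j)$ attain $K(p_j,P_{\theta_i}(x_j))$. Put $\Lambda=\log(1/\delta)$ and $N_j=\lfloor w_j\Lambda\rfloor$, and fix any $(\gamma,\delta)$-approximation.

In block $j$, the losing environment sends $x_j$ and draws from $p_j$ until the DM has bet $N_j$ times. It then moves to the next block. We may draw the states she will observe in advance, as a stack of $N_j$ independent states for each block. Let $F_i$ be the event that she completes the first $i-1$ blocks but never completes block $i$. This event depends only on her coins and the first $i$ stacks.

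Environment $i$ uses $q_{ij}$ in place of $p_j$ and remains in block $i$ forever. It is $0$-close to $\theta_i$. On $F_i$ the DM eventually stops betting although $V_{\theta_i}(x_i)>\gamma$, so her guarantee fails at all large $t$. By Fatou's lemma, $F_i$ has probability at most $\delta$ in environment $i$.

Choose $b<1$ larger than all the sums in (1). Let $\ell_i$ be the log-likelihood ratio of the first $i$ stacks, for the losing environment against environment $i$. In the losing environment,
$$\Pr[F_i]\le\Pr[\ell_i>b\Lambda]+e^{b\Lambda}\delta.$$
Both terms tend to zero with $\delta$, the first by the law of large numbers, and neither depends on the strategy.

So the DM exhausts all the stacks with probability tending to one. Her loss is then $\big(-\sum_jw_j\pi(x_j,p_j)+o(1)\big)\Lambda$, again with probability tending to one. Therefore $\liminf_{\delta\to0} m^*(\gamma,\delta)/\Lambda\ge D_\gamma$. This bound does not use regularity.

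## 4 Concluding comments

**Zero tolerance.** Positive tolerance was used to make the bets along a ladder strictly unfavorable. Short ladders remain necessary for a fixed budget at tolerance zero, provided that $|\pi(x,z,r)|\ge c_1>0$ for all bets and states.

Suppose, to the contrary, that a $(\gamma_0/2,\delta)$-approximation has fixed budget $m$. Let $\varepsilon=(1-\delta)/3$. Repeat the long-ladder construction with $q_j=p_{k+1,j}$, taking both $\eta$ and the cell diameter at most $\varepsilon/t_k$. Let environment $i$ use $p_{ij}$ in each block $j<i$, so that it is $0$-close to $\theta_i$. This changes probabilities by at most $\varepsilon$. Hence, in the environment that uses the $q_j$, each block contains a bet with probability at least $2\varepsilon$.

In that environment, $\Pi_t+m+(t_k-t)\eta$ is a nonnegative supermartingale. So the payoff reaches $H=(m+1)/\varepsilon$ with probability at most $\varepsilon$. Until it does, each bet raises $(H-\Pi_t)^2$ by at least $c_1^2-2(H+m)\eta$ in expectation, while this square stays at most $(H+m)^2$. The expected number of such bets is thus at most $(H+m+1)^2/c_1^2$. It follows that
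$$2\varepsilon k\le\varepsilon k+(H+m+1)^2/c_1^2,$$
which fails for large $k$.

**Incentives.** The budget guarantees hold against every advisor. The approximation guarantees hold however the advisor selects and times his messages, as long as he keeps the promises of some type. We take the fees as given and do not analyze whether keeping those promises is optimal for him.

**Other prices.** Theorem 3.1 covers several bets and is unchanged if the advisor cannot react to the DM. Theorem 3.2 makes no claim in either setting. The DM can then influence which evidence she collects, and we leave the exact price open.

## 5 Appendix

### 5.1 Proof of Lemma 3.4

Put $\xi=\varepsilon/6$. We first build a rule that sees every state, then let it see only a bounded sample, and finally limit its losses.

**Step 1: Free observation.** We claim that there is $\zeta>0$ such that, for all large $n$, some rule chooses mixed actions $a_i$ from $(x_1,r_1,\dots,r_{i-1},x_i)$ and satisfies
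$$E\sum_i\big(V_\theta(x_i)-\pi(x_i,a_i,p_i)\big)\le\xi n\tag{2}$$
in every environment of at most $n$ periods that is $\zeta$-close to a type $\theta$. Mixed actions may put weight on staying out. The argument follows Ben-David, Pál and Shalev-Shwartz (2009) and Raman, Subedi and Tewari (2023).

Choose $\eta\le\xi/4$ such that $\Theta$ has finite $(\xi/4,\eta)$-depth $\ell$, and let $\zeta=\eta/2$. Let $S$ be the finite set of scenarios whose $p$ lies in a fixed finite $\zeta$-net of $\Delta(R)$ and whose $v$ is a multiple of $\zeta$.

Given a nonempty $\Theta'$ and a message $x$, call $s\in S$ *neutral* if $\Theta'[x,s]$ has the same depth as $\Theta'$. No lottery over neutral scenarios is a $\xi/4$-dilemma, since otherwise the depth of $\Theta'$ would exceed itself. By the minimax theorem there is a mixed action $a(\Theta',x)$ with
$$v-\pi(x,a(\Theta',x),p)\le\xi/4\quad\text{for every neutral }(p,v).$$

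An *expert* is a list of at most $\ell$ pairs $(i,s)\in\{1,\dots,n\}\times S$ with distinct times $i$. It starts with $\Theta'=\Theta$ and plays $a(\Theta',x_i)$, staying out if $\Theta'$ is empty. If $(i,s)$ is on its list, it replaces $\Theta'$ by $\Theta'[x_i,s]$ after period $i$. There are $N\le(1+n|S|)^\ell$ experts.

Along any path, form $s_i\in S$ by rounding $p_i$ to the net and rounding $V_\theta(x_i)$ down. The branch of $s_i$ always retains $\theta$. Update by $s_i$ exactly when it is not neutral. Each update lowers the depth, so there are at most $\ell$ updates, and they define an expert. Its actions $a_i^*$ satisfy
$$\sum_i\big(V_\theta(x_i)-\pi(x_i,a_i^*,p_i)\big)\le(\xi/4+2\zeta)n+2\ell\le\xi n/2+2\ell.$$

Let $a_i$ be the exponentially weighted average of the experts' actions. Over any initial segment of the $n$ periods, $\sum_i\pi(x_i,a_i,r_i)$ trails the corresponding sum for each expert by at most $\sqrt{2n\log N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

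For each fixed expert, the difference between its total payoff evaluated at the $p_i$ and at the $r_i$ is a martingale whose increments have range at most $2$. By Hoeffding's lemma, the expected maximum of these $N$ differences is at most $\sqrt{2n\log N}$. The corresponding difference for $a_i$ has mean zero. So the left side of (2) is at most $\xi n/2+2\ell+2\sqrt{2n\log N}$. Since $\log N=O(\log n)$, the claim follows.

**Step 2: Sampling.** Fix such an $n\ge2/\xi$, and let $T\ge T_0=\lceil n/\xi\rceil$. Mark each period independently with probability $n/(2T)$ until $n$ periods have been marked. Let $a_t$ be the action prescribed by the rule of Step 1, given the earlier marked periods and the message $x_t$. After the $n$th mark, let $a_t$ be to stay out.

The coin that marks period $t$ is independent of $\Delta_t=V_\theta(x_t)-\pi(x_t,a_t,p_t)$. Applying (2) to the marked periods, the expected sum of the $\Delta_t$ up to the $n$th mark is at most $(2T/n)\xi n=2\xi T$. By Chebyshev's inequality, the $n$th mark occurs with probability at most $2/n\le\xi$. Hence $E\sum_t\Delta_t\le3\xi T$.

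**Step 3: Limiting losses.** Draw a *proposal* from $a_t$, and let $y_t$ be the payoff it would earn. As in Even-Dar et al. (2008) and Kapralov and Panigrahy (2011), the DM takes more risk as her gains grow.

Let $b$ be the total payoff of the proposals executed so far, and put $\Psi=\xi Te^{-\xi b}$. While $\Psi<T$, she executes the proposal with probability $h=1/(1+\xi\Psi)$. Once $\Psi\ge T$, she executes no more proposals. Thus $b\ge-\xi^{-1}\log(1/\xi)-1$ always.

While $\Psi<T$, the expected change in $\Psi$ given $y_t$ is
$$h\Psi(e^{-\xi y_t}-1)\le h\Psi\xi(\xi-y_t)=(1-h)(\xi-y_t).$$
The expected payoff forgone is $(1-h)y_t$. The sum of these two quantities is at most $\xi$. The total forgone after execution stops is at most $T$, and hence at most the final value of $\Psi$. Since $\Psi$ is nonnegative and starts at $\xi T$, the expected total forgone is at most $2\xi T$.

In a marked period in which she would not otherwise bet, the DM places an arbitrary bet in order to see the state. This costs at most $n\le\xi T$ in all. Her expected regret is at most $6\xi T=\varepsilon T$, and her budget is $m_0=n+\xi^{-1}\log(1/\xi)+1$. ∎

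### 5.2 Proof of Theorem 3.2

The lower bound was proved in Section 3.2. We prove finiteness and the upper bound.

**Step 1: The price with a small tax.** For $\kappa\ge0$, let
$$D(\kappa)=\sup\sum_jw_j\big(\kappa-\pi(x_j,p_j)\big)$$
over weighted ladders. This function is convex and nondecreasing, and $D(0)=D_\gamma\ge0$. Choose $\eta\le\gamma$ such that $(\gamma,\eta)$-ladders have length at most $d$. We show that $D(\eta/2)$ is finite.

Deleting terms preserves (1), so we may assume that $\pi(x_j,p_j)\le\eta/2$ for all $j$. If $V_\theta(x_j)>\eta$, then $p_j$ is at distance at least $\eta/2$ from $P_\theta(x_j)$. Pinsker's inequality then gives $K(p_j,P_\theta(x_j))\ge\eta^2/8$.

Select the last term, and remove every term whose message its witness values above $\eta$. This removes the selected term, and by (1) the removed weight is less than $8/\eta^2$. Repeat on the remaining terms. In their original order, the selected terms and their witnesses form a $(\gamma,\eta)$-ladder, so the total weight is at most $8d/\eta^2$.

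Hence $D(\eta/2)<\infty$. Convexity now implies that $D(\kappa)\to D_\gamma$ as $\kappa\downarrow0$.

**Step 2: Parameters.** Fix $\tau\in(0,1)$ and choose $\kappa>0$ with $D(\kappa)\le D_\gamma+\tau$. Let $\Lambda=\log(1/\delta)\ge1$. Because choice is binary, the family falls under Theorem 3.1(i). So there is a uniform $(\gamma,\delta/2)$-approximation with budget at most $B_0\Lambda$, where $B_0>0$ does not depend on $\delta$. Set
$$n=\lceil B_0\Lambda/\kappa\rceil.$$
Choose $\varepsilon\in(0,1/2)$, independently of $\delta$, such that $8\varepsilon n/\rho<\tau\Lambda$. Take the $N=e^{o(n)}$ predictors given by (R2) for this $\varepsilon$.

**Step 3: Tests.** We express relative entropy as the expected logarithm of a test statistic. This is the reverse information projection argument; see Grünwald, de Heide and Koolen (2024).

Let $P$ be a promise at a message in $X_\gamma$, and let $q^*$ attain $K(p,P)$. Define $e^*(r)=p(r)/q^*(r)$ on the support of $p$, and $e^*(r)=0$ elsewhere. Since $P$ is convex, differentiating $\mathrm{KL}(p\|\cdot)$ at $q^*$ toward any $q\in P$ gives $E_qe^*\le1$. By (R1), $e^*\le1/\rho$. In particular,
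$$K(p,P)=E_p\log e^*\le\log(1/\rho).$$

For a nonempty $Q\subseteq\Delta(R)$, let
$$\mathcal E(Q)=\{e\in[\varepsilon,1/\rho]^R:\ E_qe\le1+\varepsilon/\rho\text{ for all }q\in Q\}.$$
This set is nonempty, compact and convex. Choose $e_{Q,p}\in\mathcal E(Q)$ that maximizes $E_p\log e$ to within $\varepsilon$ and is continuous in $p$. To obtain such a choice, subtract a small multiple of $\sum_r e(r)^2$ from the objective. The maximizer is then unique, and therefore continuous.

If $Q$ is within Hausdorff distance $\varepsilon$ of $P$, then $(1-\varepsilon)e^*+\varepsilon\in\mathcal E(Q)$. In that case
$$E_p\log e_{Q,p}\ge K(p,P)-3\varepsilon,\qquad E_q\,e_{Q,p}\le1+2\varepsilon/\rho\quad\text{for all }q\in P.\tag{3}$$

**Step 4: Forecasts.** Index the DM's bets by $i\le n$. At the $i$th bet, consider the following $N+1$ functions of $(p,r)$:
$$f_i^0(p,r)=\pi(x_i,r),\qquad f_i^\sigma(p,r)=\log e_{Q_i^\sigma,p}(r).$$
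Here $Q_i^\sigma$ is the output of predictor $\sigma$ on the messages of the first $i$ bets. These functions are continuous in $p$ and bounded in absolute value by $B=\max\{1,\log(1/\varepsilon),\log(1/\rho)\}$.

For small $\delta$, we construct deterministic forecasts $\hat p_i$ such that, on every path,
$$S_j^k:=\sum_{i\le j}\big(E_{\hat p_i}f_i^k(\hat p_i,\cdot)-f_i^k(\hat p_i,r_i)\big)\le2\varepsilon n\quad\text{for all }k\text{ and }j\le n.\tag{4}$$
The method is defensive forecasting (Vovk, Takemura and Shafer, 2005; see also Kakade and Foster, 2008).

Put $\beta=\varepsilon/(4B^2)$ and
$$h(p,r)=\sum_ke^{\beta S_{i-1}^k}\big(E_pf_i^k(p,\cdot)-f_i^k(p,r)\big).$$
This is continuous in $p$, and $E_ph(p,\cdot)=0$. By Brouwer's theorem, the map
$$p\mapsto\frac{p+h^+(p,\cdot)}{1+\sum_rh^+(p,r)}$$
has a fixed point, which we take as $\hat p_i$. If $h^+(\hat p_i,\cdot)$ were nonzero, then $\hat p_i$ would be proportional to it, contradicting $E_{\hat p_i}h=0$. So $h(\hat p_i,r)\le0$ for every $r$.

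Since $e^s\le1+s+s^2$ for $|s|\le1$, the sum $\sum_ke^{\beta S_i^k}$ grows by a factor of at most $1+4\beta^2B^2$ at each bet. Therefore
$$S_j^k\le\beta^{-1}\log(N+1)+\varepsilon n.$$
As $\log N=o(n)$, (4) holds for small $\delta$. We may also assume that $\log(2N)\le\varepsilon n$.

**Step 5: The strategy and its budget.** After $j$ bets, the evidence against $\theta$ is
$$I_j(\theta)=\sum_{i\le j}K(\hat p_i,P_\theta(x_i)).$$
While $j<n$, the DM bets on $x$ if and only if some $\theta$ has $V_\theta(x)>\gamma$ and $I_j(\theta)<(1+\tau)\Lambda$. After her $n$th bet, she switches to the strategy chosen in Step 2.

Let $A=(1+\tau)\Lambda+\log(1/\rho)$. One bet adds at most $\log(1/\rho)$ to the evidence, so the triples $(x_i,\hat p_i,1/A)$ form a weighted ladder. By (4) with $k=0$, her payoff after $j\le n$ bets is at least
$$\sum_{i\le j}\pi(x_i,\hat p_i)-2\varepsilon n\ \ge\ \kappa j-A\,D(\kappa)-\tau\Lambda.$$
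At $j=n$, the term $\kappa n\ge B_0\Lambda$ covers every loss after the switch. So on every path her loss is at most
$$\big((1+\tau)\Lambda+\log(1/\rho)\big)(D_\gamma+\tau)+\tau\Lambda.\tag{5}$$

**Step 6: Approximation.** Let the environment be $0$-close to $\theta$. For each predictor $\sigma$, consider the product
$$\prod_i\frac{e_{Q_i^\sigma,\hat p_i}(r_i)}{1+2\varepsilon/\rho},$$
stopped before the first bet at which $Q_i^\sigma$ is not within $\varepsilon$ of $P_\theta(x_i)$. By (3), it is a nonnegative supermartingale. By Ville's inequality and a union bound, all $N$ products stay below $2N/\delta$ with probability at least $1-\delta/2$.

On that event, fix $j\le n$. By (R2), some predictor $\sigma$ is within $\varepsilon$ of the promises of $\theta$ at each of the first $j$ bets. Then (3) and (4) give
$$I_j(\theta)\le\sum_{i\le j}\log e_{Q_i^\sigma,\hat p_i}(r_i)+5\varepsilon n\le\log\frac{2N}\delta+\frac{2\varepsilon n}\rho+5\varepsilon n\le\Lambda+\frac{8\varepsilon n}\rho<(1+\tau)\Lambda.$$

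So before the switch the DM bets whenever $V_\theta(x_t)>\gamma$. Her regret during that stage is at most $\gamma$ per period, plus $2n$. The strategy used after the switch has a uniform guarantee that fails with probability at most $\delta/2$. The combined strategy is thus a uniform $(\gamma,\delta)$-approximation.

Divide (5) by $\Lambda$, let $\delta\to0$, and then let $\tau\to0$. This gives $\limsup m^*(\gamma,\delta)/\Lambda\le D_\gamma$. ∎

### 5.3 Proof of Corollary 3.3 and Example 1.2

On $X_\gamma$, the value $V_G(x)$ exceeds $\gamma$ if $x\in G$ and is zero otherwise. So a $(\gamma,0)$-ladder is a sequence of messages in $X_\gamma$, each lying in a type that misses all the earlier ones. Let $d$ bound the lengths of these ladders.

**Regularity.** For each $I\subseteq\{1,\dots,n\}$ with $|I|\le d$, define a predictor as follows. It outputs $P(x_i)$ if some type contains $x_i$ and misses $\{x_l:l\in I,\ l\le i\}$. Otherwise it outputs $\Delta(R)$.

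Given $G$ and a sequence of messages, build $I$ in order. Add $i$ when $x_i\notin G$ but some type contains $x_i$ and misses the messages already indexed by $I$. These indices form a ladder, so $|I|\le d$. The resulting predictor outputs $P_G(x_i)$ at every step. There are at most $(n+1)^d$ predictors, which proves (R2).

**Lower bound on the price.** For $x\in X_\gamma$, Hoeffding's lemma gives $\lambda(x)>0$. Condition (R1) and the existence of a losing state give $\lambda(x)<\infty$. By compactness, some $q\in P(x)$ has $E_qe^{-\lambda(x)\pi}=1$. The distribution $p=qe^{-\lambda(x)\pi}$ satisfies
$$\mathrm{KL}(p\|q)=-\lambda(x)\,\pi(x,p)>0.$$
Use these distributions along a $(\gamma,0)$-ladder, with weights just below $1/\mathrm{KL}(p\|q)$. Earlier rungs give no evidence against a witness, so (1) holds. The total loss approaches $\sum_i1/\lambda(x_i)$.

**Upper bound on the price.** For every $p$ and every $q\in P(x)$, Jensen's inequality gives
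$$\mathrm{KL}(p\|q)\ge-\lambda(x)\pi(x,p)-\log E_qe^{-\lambda(x)\pi}\ge-\lambda(x)\pi(x,p).$$
In a weighted ladder, take the witness of the last term, and remove the group of terms whose messages it contains. By (1), this group contributes at most the largest $1/\lambda(x_j)$ among its members. Repeat on the remaining terms.

Each witness misses all the groups removed after its own. Hence the maximizing messages, listed in reverse order of removal, form a $(\gamma,0)$-ladder. This proves the corollary. ∎

**Fair bets on the other assets.** In the second part of Example 1.2, type $i$ promises a win probability of at least $0.6$ on asset $i$ and at least $0.5$ on the others. Let $\gamma<0.2$. The family is finite and satisfies (R1), so Theorem 3.2 applies. Let $K_0$ be the relative entropy of a fair coin with respect to a $0.6$ coin.

We may restrict attention to weighted ladders with $\pi(x_j,p_j)=-s_j<0$ for all $j$. By (1), the total weight on each asset is less than $1/K_0$. For the last witness, (1) and Pinsker's inequality give $\sum_jw_js_j^2<2$. By the Cauchy–Schwarz inequality, $D_\gamma\le\sqrt{2k/K_0}$.

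Conversely, use each asset once, with $w_j=1/(4K_0)$ and $s_j=\sqrt{K_0/k}$. Each earlier term has relative entropy at most $s_j^2$ with respect to a fair coin, so the earlier terms contribute at most $1/4$ to (1). The current term contributes $1/4+o(1)$. Thus $D_\gamma\ge\frac14\sqrt{k/K_0}$ for large $k$. ∎

## References

[1] A. Appel and V. Kosoy (2025). Regret Bounds for Robust Online Decision Making. arXiv:2504.06820.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic Online Learning. *COLT*.

[3] N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[4] S. Chassang (2013). Calibrated Incentive Contracts. *Econometrica*, 81.

[5] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman (2008). Regret to the Best vs. Regret to the Average. *Machine Learning*, 72.

[6] D. P. Foster and R. Vohra (1998). Asymptotic Calibration. *Biometrika*, 85.

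[7] R. Gradwohl and Y. Salant (2011). How to Buy Advice. Working paper, Northwestern University.

[8] T. L. Graves and T. L. Lai (1997). Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains. *SIAM Journal on Control and Optimization*, 35.

[9] P. Grünwald, R. de Heide and W. Koolen (2024). Safe Testing. *Journal of the Royal Statistical Society: Series B*, 86.

[10] D. Helmbold, N. Littlestone and P. Long (2000). Apple Tasting. *Information and Computation*, 161.

[11] S. Kakade and D. P. Foster (2008). Deterministic Calibration and Nash Equilibrium. *Journal of Computer and System Sciences*, 74.

[12] M. Kapralov and R. Panigrahy (2011). Prediction Strategies without Loss. *NeurIPS*.

[13] T. Lattimore (2015). The Pareto Regret Frontier for Bandits. *NeurIPS*.

[14] G. Li, P. Kamath, D. J. Foster and N. Srebro (2022). Understanding the Eluder Dimension. *NeurIPS*.

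[15] N. Littlestone (1988). Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2.

[16] A. Müller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher (2025). Best of Both Worlds: Regret Minimization versus Minimax Play. *ICML*.

[17] W. Olszewski and M. Pęski (2011). The Principal-Agent Approach to Testing Experts. *American Economic Journal: Microeconomics*, 3.

[18] A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential Complexities and Uniform Martingale Laws of Large Numbers. *Probability Theory and Related Fields*, 161.

[19] V. Raman, U. Subedi, A. Raman and A. Tewari (2024). Apple Tasting: Combinatorial Dimensions and Minimax Rates. *COLT*. arXiv:2310.19064.

[20] V. Raman, U. Subedi and A. Tewari (2023). A Combinatorial Characterization of Supervised Online Learnability. arXiv:2307.03816.

[21] C. Riou, J. Honda and M. Sugiyama (2022). The Survival Bandit Problem. arXiv:2206.03019.

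[22] D. Russo and B. Van Roy (2013). Eluder Dimension and the Sample Complexity of Optimistic Exploration. *NeurIPS*.

[23] A. Sandroni (2003). The Reproducible Properties of Correct Forecasts. *International Journal of Game Theory*, 32.

[24] V. Vovk, A. Takemura and G. Shafer (2005). Defensive Forecasting. *AISTATS*.
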